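# Slow dynamics of backfitting in varying coefficient quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary** In this paper, we ask what ordinary backfitting for a varying coefficient quantile model does when it is not stopped early. We consider smooth models, accurate starting values and local constant updates with bandwidths of order $n^{-1/5}$. Scalar updates may be exact under a mild non-flatness condition; other updates are interpolated from a fine grid. We show that, on the scale of $n^{2/5}$ cycles, the iterates drift among equivalent representations of the model according to a quadratic differential equation. If a covariate is both a multiplier and a smoothing variable, the asymptotic bias can move with this drift. Every quadratic system, including the Lorenz system, is reproduced by exact backfitting in some correctly specified model. We give examples in which further iteration changes the limit law, destroys the rate $n^{-2/5}$, or never converges. A correction that leaves the current fit unchanged removes the drift.

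**Keywords:** Backfitting, Differential equation, Kernel smoothing, Limit cycle, Quantile regression, Varying coefficient models.

## 1. INTRODUCTION

The varying coefficient models of Hastie and Tibshirani (1993) let regression coefficients depend on other covariates. In the flexible version of Lee et al. (2012), the same covariate may multiply one coefficient function and be the argument of another. Lee et al. (2014) brought this model to quantile regression. They assumed that the conditional $\alpha$-quantile of $Y$ given $X$ is

$$m(X)=V_1^\top f_1(Z_1)+\cdots+V_p^\top f_p(Z_p).\tag{1.1}$$

Here, $Z_1,\dots,Z_p$ are distinct coordinates of $X$, and $V_j$ is a $d_j$-dimensional subvector of $X$ that does not contain $Z_j$. As in their theory, we set the parametric part to zero.

A standard way to fit such models is the ordinary backfitting (BF) algorithm of Buja et al. (1989). For bivariate additive mean regression with centred kernel smoothers, its convergence was established by Opsomer and Ruppert (1997) and Xia (2009). For quantile regression, Lee et al. (2010, 2014) derived normal limits when the algorithm starts near the truth and stops after $C\log n$ cycles, with $C$ neither too small nor too large. They conjectured that the same limit holds for the fully iterated estimator. Backfitting has since been used with robust losses (Boente et al., 2017) and with quantile trend filtering (Zhang et al., 2023). We know of no description of kernel BF in model (1.1) beyond a logarithmic number of cycles.

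Our question comes from a special feature of (1.1). The function $x_2f_1(x_1)+x_1f_2(x_2)$ is unchanged if $Au$ is added to $f_1(u)$ and subtracted from $f_2(u)$. This ambiguity is usually removed by normalizing the estimators at the end. However, the bias of a local constant smoother depends on the slope of its target, so the algorithm does not treat all values of $A$ alike. How does $A$ evolve, and does its evolution survive the normalization?

We show that the unidentified parameters move by $O(n^{-2/5})$ per cycle and follow a deterministic differential equation. The normalized estimator keeps its usual variance, but its bias depends on the current value of the solution. The check loss makes the equation quadratic, and every quadratic system can be embedded in it by choosing the number of components and the error distribution. In particular, the conjecture fails for ordinary BF as defined in Section 2. The long-run limit law may differ from the early-stopped one, and the algorithm may have no limit at all. We do not treat smooth backfitting.

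The main technical difficulty is that existing bounds on the linearization error grow by a constant factor in each cycle. We obtain a bound that holds for all cycles at once. For exact scalar updates, it rests on the observation that an update is monotone wherever its target is not nearly flat, however rough its inputs are.

Several other ideas are borrowed. The linear part of our argument is the theory of Gauss–Seidel iteration for singular systems; see Keller (1965) and Buja et al. (1989). Slow motion along a manifold of equilibria and the comparison of recursions with flows are classical; see Katzenberger (1991) and Benaïm (1999). Prescribed dynamics have been realized in other classes of systems by Smale (1976) and Vakulenko (2015), among others.

The next section describes the algorithms. Section 3 gives their asymptotic theory, and Section 4 shows which dynamics can occur. All proofs are in the Appendix.

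## 2. BACKFITTING METHODS

Let each $Z_j$ take values in a compact interval $I=[u_0,u_1]$. Write $\tau_\alpha(t)=t\{\alpha-1(t<0)\}$ and $K_h(t)=h^{-1}K(t/h)$. Starting from a tuple $g^{[0]}$, a cycle of BF computes, for $j=1,\dots,p$ in turn,

$$g_j^{[k+1]}(u)\in\arg\min_{\theta\in\mathbb R^{d_j}}\sum_{i=1}^n\tau_\alpha\Big(Y^i-V_j^{i\top}\theta-\sum_{\ell<j}V_\ell^{i\top}g_\ell^{[k+1]}(Z_\ell^i)-\sum_{\ell>j}V_\ell^{i\top}g_\ell^{[k]}(Z_\ell^i)\Big)K_{h_j}(Z_j^i-u).\tag{2.1}$$

Ties may be broken in any measurable way. We call an update *exact* if (2.1) is used at every $u$. We call it *gridded* if (2.1) is used on an equispaced grid that contains $u_0$ and $u_1$ and has mesh of exact order $n^{-2/5}$, followed by linear interpolation.

This is the algorithm of Lee et al. (2014), with two differences. First, they restrict $\theta$ to a compact set for technical reasons. Our results also hold with such a set for as long as it contains a fixed neighbourhood of the values of the limiting path. Second, they ask for a boundary kernel with zero first moment. A non-negative kernel on $I$ cannot have this property at the end points, so we use the ordinary kernel and keep track of the boundary effect.

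Let $\mathcal N$ be the space of square-integrable tuples $\nu$ such that

$$\sum_{j=1}^pV_j^\top\nu_j(Z_j)=0\quad\text{almost surely}.$$

The representations of $m$ are the tuples $f+\nu$ with $\nu\in\mathcal N$. Lemma A.1 shows that each $\nu_j$ is affine, so that $\nu'$ is a constant vector of slopes.

Let $w_j\ge0$ be non-zero continuous weight functions that vanish at $u_0$ and $u_1$. The normalization $\Pi$ subtracts from each coefficient function its $L^2(w_j)$ projection onto either the constants or the affine functions. We use affine functions at least in those coordinates where elements of $\mathcal N$ can have a non-zero slope. Thus, $\Pi\nu=0$ on $\mathcal N$. We assume that $\Pi f=f$, and define the estimator after $k$ cycles by $\hat f^{[k]}=\Pi g^{[k]}$.

We also consider a *corrected* algorithm. Let $P_{\mathcal N}$ be the orthogonal projection onto $\mathcal N$ in $L^2(I)$. If a cycle of (2.1) turns $g^{[k]}$ into $g^+$, the corrected algorithm puts

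$$g^{[k+1]}=g^+-P_{\mathcal N}(g^+-g^{[k]}).\tag{2.2}$$

The tuples $g^+$ and $g^{[k+1]}$ give the same fitted quantile function.

## 3. ASYMPTOTIC THEORY

The observations $(X^i,Y^i)$ are i.i.d., and $\varepsilon=Y-m(X)$. We make the following assumptions.

**Assumption 3.1.** The vector $X$ is bounded. Its law has a density with respect to the product of its marginals, and $Z_j$ has a Lebesgue density $p_j$ on $I$. These densities are bounded away from zero and infinity. The matrices $W_j^s(u)=E[V_jV_j^\top|Z_j=u]p_j(u)$ are continuous and positive definite on $I$.

**Assumption 3.2.** The conditional density $p_{\varepsilon|X}(e|x)$ and its first two derivatives in $e$ are bounded. The function $q_0(x)=p_{\varepsilon|X}(0|x)$ is bounded away from zero.

Write $q_1(x)=\partial_ep_{\varepsilon|X}(0|x)$, and let $p_{j\ell}$ be the density of $(Z_j,Z_\ell)$. Put

$$\begin{aligned}
W_j(u)&=E[q_0(X)V_jV_j^\top|Z_j=u]\,p_j(u),\\
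W_{j\ell}(u,z)&=E[q_0(X)V_jV_\ell^\top|Z_j=u,Z_\ell=z]\,p_{j\ell}(u,z),\\
U_j(u)[v]&=E[q_1(X)V_j(V_j^\top v)^2|Z_j=u]\,p_j(u).
\end{aligned}$$

**Assumption 3.3.** The $f_j$ have three continuous derivatives and the $W_j$ have two. The $W_{j\ell}$ and the coefficients of $U_j$ are Lipschitz continuous.

**Assumption 3.4.** The kernel $K$ is a symmetric probability density supported on $[-1,1]$, and $K'$ is Lipschitz continuous on $\mathbb R$. The bandwidths are $h_j=c_jn^{-1/5}$ with $c_j>0$.

**Assumption 3.5.** There are constants $C>0$ and $0<\rho\le1$ such that, for each $j$, either (a) the update is gridded, or (b) the update is exact, $d_j=1$, and the set $\{u:|f_j'(u)-v|\le t\}$ has measure at most $Ct^\rho$ for all $v\in\mathbb R$ and $t>0$.

The last condition holds, for example, for every polynomial of degree at least two. For the starting values, we need the accuracy required by Lee et al. (2014), but no smoothness.

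**Assumption 3.6.** For some $C_S>0$ and $\delta_1<\rho/50$, it holds that $|g^{[0]}-f|=O_p(n^{-1/5+\delta_1})$ uniformly on $I$, and $|g^{[0]}-f|=O_p(n^{-2/5+\delta_1})$ uniformly at distance at least $C_Sn^{-1/5}$ from the end points.

We now define the differential equation. On tuples, with $\langle\eta,e\rangle=\sum_j\int\eta_j^\top e_j$, consider the operators

$$(We)_j=W_je_j,\qquad (Le)_j(u)=\sum_{\ell<j}\int W_{j\ell}(u,z)e_\ell(z)\,dz,\qquad M=W+L,\qquad H=M+L^*,$$

where $L^*$ is the adjoint of $L$. They also act on tuples of finite measures. Let

$$\mu_2=\int t^2K(t)\,dt,\qquad \kappa=\int_0^1\frac{\int_{-s}^1tK(t)\,dt}{\int_{-s}^1K(t)\,dt}\,ds>0.$$

For $\nu\in\mathcal N$ and $\varphi=f+\nu$, let $b_j(\nu)$ be the measure that has density

$$\mu_2c_j^2\Big\{W_j'\varphi_j'+\tfrac12W_j\varphi_j''-\tfrac12U_j[\varphi_j']\Big\}(u)\tag{3.1}$$

in the interior of $I$, mass $\kappa c_j^2(W_j\varphi_j')(u_0)$ at $u_0$, and mass $-\kappa c_j^2(W_j\varphi_j')(u_1)$ at $u_1$.

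Because $\langle e,He\rangle=E[q_0(X)\{\sum_jV_j^\top e_j(Z_j)\}^2]$, the kernel of $H$ is $\mathcal N$. Hence, $\langle\nu,M\nu\rangle=\langle\nu,W\nu\rangle/2>0$ for non-zero $\nu\in\mathcal N$. There is therefore a unique $F(\nu)\in\mathcal N$ such that

$$\langle\eta,MF(\nu)\rangle=\langle\eta,b(\nu)\rangle\quad\text{for all }\eta\in\mathcal N.\tag{3.2}$$

The map $F$ is a polynomial of degree at most two in $\nu'$. The equation that governs the algorithm is

$$\dot\nu(t)=F(\nu(t)),\qquad\nu(0)=0.\tag{3.3}$$

For the bias, let $\beta^*(\nu)$ solve the system of integral equations

$$H\beta^*(\nu)=b(\nu)-MF(\nu).\tag{3.4}$$

A solution is constructed in the Appendix. It is unique modulo $\mathcal N$ and has a continuous density in the interior of $I$. Let $\beta_j(u;\nu)$ be the normalized version of this density. Finally, put

$$\xi_j(u)=n^{-1}\sum_{i=1}^nK_{h_j}(Z_j^i-u)V_j^i\{\alpha-1(\varepsilon^i<0)\},\qquad
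\Sigma_j=\frac{\alpha(1-\alpha)}{c_j}\Big(\int K^2\Big)W_j^{-1}W_j^sW_j^{-1}.$$

**Theorem 3.1.** *Let Assumptions 3.1–3.6 hold, and suppose that the solution of (3.3) exists on $[0,t^*]$. Put $\nu^{[k]}=\nu(kn^{-2/5})$. Then, uniformly for $k\le t^*n^{2/5}$, the BF iterates satisfy*

$$\sup_I|g^{[k]}-f-\nu^{[k]}|=o_p(1).\tag{3.5}$$

*There is a constant $C_{\rm iter}$ such that, for each interior point $u$ and uniformly for $C_{\rm iter}\log n\le k\le t^*n^{2/5}$,*

$$n^{2/5}\{\hat f_j^{[k]}(u)-f_j(u)\}=\beta_j(u;\nu^{[k]})+n^{2/5}W_j(u)^{-1}\xi_j(u)+o_p(1).\tag{3.6}$$

*In particular, if $k_n$ lies in this range and $k_nn^{-2/5}\to t$, then for interior points $z_j$ the variables $n^{2/5}\{\hat f_j^{[k_n]}(z_j)-f_j(z_j)\}$ are jointly asymptotically normal with means $\beta_j(z_j;\nu(t))$ and variance ${\rm diag}(\Sigma_j(z_j))$.*

Early stopping corresponds to $t=0$. Even there, (3.1) contains a term, $U_j[f_j']$, that is absent from the bias formula of Lee et al. (2014). Its univariate counterpart is known; see Jones and Hall (1990). This term is the only source of non-linearity in (3.3). If no multiplier is a smoothing variable, then $\mathcal N$ consists of constants and the bias does not move.

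The slopes $\sigma=\nu'$ satisfy an autonomous equation of their own. We denote its flow by $\Upsilon_t$. When this flow is attracted to a compact set, we can follow the algorithm forever.

**Theorem 3.2.** *Let Assumptions 3.1–3.6 hold. Let $\Gamma$ be a compact, invariant and asymptotically stable set for $\Upsilon$ whose basin contains $0$. Then, there are random $\nu^{[k]}\in\mathcal N$, with slopes $\sigma^{[k]}$, such that (3.5) and (3.6) hold uniformly for all $k\ge C_{\rm iter}\log n$. If $k_nn^{-2/5}\to\infty$, then for every $t^*>0$,*

$$\sup_{k\ge k_n}\Big\{{\rm dist}(\sigma^{[k]},\Gamma)+\max_{i\le t^*n^{2/5}}\big|\sigma^{[k+i]}-\Upsilon_{in^{-2/5}}(\sigma^{[k]})\big|\Big\}=o_p(1).$$

The corrected algorithm needs no condition on the flow.

**Theorem 3.3.** *Under Assumptions 3.1–3.6, the corrected algorithm (2.2) satisfies (3.5) and (3.6) with $\nu^{[k]}=0$, uniformly for all $k\ge C_{\rm iter}\log n$.*

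## 4. EXAMPLES AND UNIVERSALITY

In this section, all updates are exact and uncorrected, and Assumptions 3.4 and 3.6 are in force. We begin with the model

$$Y=X_2f_1(X_1)+X_1f_2(X_2)+\varepsilon.\tag{4.1}$$

Here, $X$ is uniform on $[0,1]^2$, and $\varepsilon+z_\alpha$ is standard normal and independent of $X$, where $z_\alpha=\Phi^{-1}(\alpha)$ and $\alpha>1/2$. Let $f_2$ be a polynomial of degree at least three with $\Pi f_2=f_2$ and $\int_0^1uf_2'(u)\,du=0$. Put $f_1=Rf_2$. The space $\mathcal N$ consists of the tuples $(Au,-Au)$.

**Proposition 4.1.** *In model (4.1), the following hold for all sufficiently large $R$ and all but finitely many $u\in(0,1)$.*

*(a) If $c_1=c_2$, then $n^{2/5}\{\hat f_1^{[k_n]}(u)-f_1(u)\}$ has the same normal limit for all $k_n$ with $k_nn^{-2/5}\to\infty$. Its mean differs from that of the limit under early stopping.*

*(b) If $c_1>c_2$, then the solution of (3.3) explodes at a finite time $t_\infty$. There are deterministic $k_n$ with $k_nn^{-2/5}\to t_\infty$ such that $n^{2/5}|\hat f_1^{[k_n]}(u)-f_1(u)|\to\infty$ in probability.*

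In part (a), the path $\nu(t)$ is bounded, so the conclusion also holds when (2.1) is minimized over a sufficiently large compact set.

Larger models have much richer behaviour. Fix $D\ge1$ and put $s=(D+1)(D+2)/2$. Let the $3s$ covariates $(x_a,v_a,z_a)$, $1\le a\le s$, be independent and uniform on $[-1,1]$. Use a common symmetric weight function, and let $f_*$ be the normalized version of $u^2/2$. Consider

$$m=\sum_{a=1}^s\big\{2x_af_*(v_a)+x_af_*(z_a)+v_af_*(x_a)\big\}.\tag{4.2}$$

We take all $c_j=1$ and order the components by their smoothing variables as $v_1,\dots,v_s,z_1,x_1,\dots,z_s,x_s$. Only the error distribution remains to be chosen.

**Theorem 4.1.** *Let $0<\alpha<1$, and let $\Psi:\mathbb R^D\to\mathbb R^D$ be any polynomial map of degree at most two. Let $y(t)$ solve $\dot y=\Psi(y)$ with $y(0)=0$. There is a positive, infinitely differentiable conditional error density for which (4.2) is the conditional $\alpha$-quantile, Assumptions 3.1–3.5 hold, and the following statements are true.*

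*(a) If $y$ exists on $[0,t^*]$, then for $1\le a\le D$,*

$$\max_{k\le t^*n^{2/5}}\Big|\tfrac12\{g_a^{[k]}(1)-g_a^{[k]}(-1)\}-y_a(kn^{-2/5})\Big|=o_p(1).$$

*(b) If $y(t)$ tends to a non-constant, hyperbolic attracting periodic orbit, then there is an $a$ such that, for all but at most five $u\in(-1,1)$,*

$$P\big(\hat f_a^{[k]}(u)\text{ converges as }k\to\infty\big)\to0\quad\text{as }n\to\infty.$$

A translation moves any initial point to the origin. Thus, part (a) applies to every trajectory of the Lorenz (1963) system over any finite time interval. For part (b), one can use the mean-field system (see Noack et al., 2003)

$$\dot y_1=y_1-y_2-y_1y_3,\qquad\dot y_2=y_1+y_2-y_2y_3,\qquad\dot y_3=y_1^2+y_2^2-y_3,$$

started on the periodic orbit $y_1^2+y_2^2=y_3=1$. In cylindrical coordinates, its transverse linearization has trace $-1$ and determinant $2$, so the orbit is hyperbolic and attracting. Part (b) concerns the normalized estimator, and it uses the unrestricted minimization in (2.1).

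## APPENDIX: PROOFS OF RESULTS

Put $h=n^{-1/5}$, $\gamma=\rho/10$, $\Delta=h^{2-\gamma}$ and $\delta=h^{2+\gamma}$. Positive constants $C$ and $c$ do not depend on $n$ or on the cycle number.

We use three nested partitions of $I$ into intervals. They consist of *windows*, *coarse cells* and *fine cells*, with lengths of exact order $h$, $h^{1+2\gamma}$ and $h^{2+2\gamma}$, respectively. Let $I_b$ be the union of the windows that come within $(C_S+2\max_jc_j)h$ of an end point. Define

$$\|e\|=\max\Big\{\sup_{I\setminus I_b}|e|,\ h\sup_{I_b}|e|\Big\}.$$

Then, $\|e\|_{L^1}\le C\|e\|$, and $\|g^{[0]}-f\|=o_p(\Delta)$.

For $\varphi=f+\nu$, define the boundary layer

$$\lambda_j(u)=\varphi_j'(u)\,\frac{\int_I(v-u)K_{h_j}(v-u)\,dv}{\int_IK_{h_j}(v-u)\,dv}.$$

It vanishes at distance at least $h_j$ from the end points. For bounded $\nu'$, it is $O(h)$ and has a bounded Lipschitz constant. Let $b_{nj}(\nu)$ be the sum of (3.1) and $h^{-2}W_j\lambda_j$. By the definition of $\kappa$, the integrals of $b_n(\nu)$ and $b(\nu)$ against a Lipschitz function differ by $O(h)$. Also, $\|b_n(\nu)\|\le C$.

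We work throughout on the event

$$\sup_I|\xi_j|+h\sup_I|\xi_j'|\le h^2\log n,\qquad1\le j\le p.\tag{A.1}$$

Its probability tends to one, by Bernstein's inequality and discretization.

**Proof of Theorem 3.1:** Let $T=-M^{-1}L^*$. Define the projection $Q$ onto $\mathcal N$ by requiring that $\langle\eta,MQe\rangle=\langle\eta,Me\rangle$ for all $\eta\in\mathcal N$. Thus, $F(\nu)=QM^{-1}b(\nu)$. Decompose the iterates as

$$g^{[k]}=f+\nu^k+e^k,\qquad\nu^k=Q(g^{[k]}-f).$$

Fix a constant $B_0>0$, and let $k_0$ be the first $k$ for which $|(\nu^k)'|>B_0$. Lemma A.2 gives $\|e^k\|+\|\nu^k\|\le C_1\Delta$ for $k\le2$. We claim that, for a suitable $C_0$ and with probability tending to one,

$$\|g^{[k-2]}-f-\nu^k\|\le C_0\Delta\qquad\text{for all }2\le k<k_0.\tag{A.2}$$

Whenever (A.2) holds at $k$, Lemma A.2 applies with $\varphi=f+\nu^k$. Because $QTe^k=Qe^k=0$, it yields

$$\nu^{k+1}=\nu^k+Qy^k,\qquad e^{k+1}=(T-Q)e^k+({\rm Id}-Q)y^k,\tag{A.3}$$

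where $y^k=M^{-1}\{\xi+h^2b_n(\nu^k)+r^k\}$ and $\|r^k\|\le C\delta$. For each fixed $C_0$, we have $\|y^k\|=O(h^2\log n)=o(\Delta)$.

Suppose that (A.2) holds up to $k$. Lemma A.1 then gives $\|e^i\|\le C_2\Delta+o(\Delta)$ for $i\le k+1$, where $C_2$ does not depend on $C_0$. Also, $\|\nu^{i+1}-\nu^i\|\le2C_1\Delta$ for $i\le k$. Hence, (A.2) follows by induction with $C_0=C_2+4C_1+1$. The whole induction takes place on one event, because the event in Lemma A.2 does not depend on $k$.

The operators $T$, $Q$ and $M^{-1}-W^{-1}$ are integral operators with Lipschitz kernels. So are their products with each other and with $W^{-1}$. For any such operator $\mathcal K$, the function $\mathcal K\xi$ is an average of centred, uniformly bounded and uniformly Lipschitz i.i.d. functions. Hoeffding's inequality and the definition of $b_n$ therefore give

$$\sup_I|\mathcal K\xi|=O_p\big(\sqrt{n^{-1}\log n}\big)=o_p(h^2),\qquad\sup_{|\nu'|\le B_0}\sup_I|\mathcal K\{b_n(\nu)-b(\nu)\}|=O(h).\tag{A.4}$$

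The first equation in (A.3) becomes

$$\nu^{k+1}=\nu^k+h^2\{F(\nu^k)+o_p(1)\},\tag{A.5}$$

uniformly for $2\le k<k_0$. Take $B_0>1+\sup_{t\le t^*}|\nu(t)'|$. The discrete Gronwall inequality shows that $k_0>t^*h^{-2}$ with probability tending to one, and that $\nu^k-\nu(kh^2)=o_p(1)$ uniformly for $k\le t^*h^{-2}$. This proves (3.5).

Next, iterate the second equation in (A.3). If $C_{\rm iter}$ is large, then Lemma A.1 and (A.4) give, uniformly for $C_{\rm iter}\log n\le k<k_0$ and in the norm $\|\cdot\|$,

$$e^k=W^{-1}\xi+h^2\sum_{i=0}^{k-3}(T-Q)^i({\rm Id}-Q)M^{-1}b_n(\nu^{k-1-i})+o_p(h^2).\tag{A.6}$$

The $i$th summand has norm at most $C\exp(-ci)$. For fixed $i$, the difference $\nu^{k-1-i}-\nu^k$ tends to zero uniformly in $k$. By (A.4), the sum therefore differs by $o_p(1)$, uniformly on $I\setminus I_b$, from the density of $\beta^*(\nu^k)$, where

$$\beta^*(\nu)=\sum_{i\ge0}(T-Q)^i({\rm Id}-Q)M^{-1}b(\nu).$$

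We have $Q\beta^*=0$, so $({\rm Id}-T)\beta^*=M^{-1}b-F$. Multiplication by $M$ gives (3.4). The difference $d$ of two solutions of (3.4) equals $-W^{-1}(L+L^*)d$. It is thus a continuous function in the kernel of $H$, and so it lies in $\mathcal N$.

Finally, $\hat f^{[k]}-f=\Pi e^k$. The weighted integrals of $W^{-1}\xi$ that enter $\Pi$ are $O_p(n^{-1/2})$. The other terms of (A.6) are $O_p(h)$ on $I_b$. Their weighted integrals over $I_b$ are $o_p(h^2)$, because the weights vanish at the end points. This proves (3.6) with $\nu^k$ in place of $\nu^{[k]}$, uniformly for $C_{\rm iter}\log n\le k<k_0$. Continuity of $\beta_j(u;\cdot)$ gives the stated form.

The normal limit follows from Lindeberg's theorem. The covariance of $\xi_j(z_j)$ and $\xi_\ell(z_\ell)$ is $O(n^{-1})$ for $j\ne\ell$, so the limiting variance is block diagonal. □

**Proof of Theorem 3.2:** Take $\nu^{[k]}=\nu^k$. Let $r>0$ be small enough that the closed $r$-neighbourhood $\Gamma_r$ lies in the basin. Attraction is uniform on compact subsets of the basin. Hence, the forward orbits of $\Gamma_r\cup\{0\}$ are bounded, say by $B_0-1$, and they lie in $\Gamma_{r/2}$ after some time $t_1$.

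Put $k_1=\lceil t_1h^{-2}\rceil$. Suppose that $k=2$, or that $2\le k<k_0$ and $\sigma^{[k]}\in\Gamma_r$. By (A.5) and Gronwall's inequality, the next $2k_1$ slopes follow the flow up to an $o_p(1)$ error that does not depend on $k$. Apply this at $k=2,\ 2+k_1,\ 2+2k_1,\dots$. With probability tending to one, $k_0=\infty$ and $\sigma^{[k]}\in\Gamma_r$ for all $k\ge2+k_1$.

Thus, the expansions in the previous proof hold for all $k\ge C_{\rm iter}\log n$. The last assertion follows because $r$ is arbitrary and Gronwall's inequality applies over any fixed time $t^*$. □

**Proof of Theorem 3.3:** Use the same decomposition. The correction lies in $\mathcal N$, so the recursion for $e^k$ in (A.3) is unchanged. Also, $P_{\mathcal N}g^{[k]}$ does not depend on $k$, which gives

$$\nu^k=P_{\mathcal N}(g^{[0]}-f)-P_{\mathcal N}e^k.$$

In the induction for (A.2), we thus have $\|\nu^i\|\le C_3\Delta$ for $i\le k+1$, with $C_3$ independent of $C_0$. The induction closes with $C_0=C_2+2C_3+1$, and $k_0=\infty$. Now, (A.6) holds for all $k\ge C_{\rm iter}\log n$, and $\nu^k\to0$ uniformly. □

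**Lemma A.1.** *The elements of $\mathcal N$ are affine. Moreover, $QT=TQ=Q$, and $\|(T-Q)^ke\|\le C\exp(-ck)\|e\|$ for all $k\ge0$.*

**Proof:** By Assumption 3.1, the identity that defines $\mathcal N$ also holds under the product of the marginals. Fix all coordinates of $X$ except $Z_j$. The identity says that $V_j^\top\nu_j(\cdot)$ is affine almost everywhere. Since the values of $V_j$ span $\mathbb R^{d_j}$, the function $\nu_j$ is affine.

The identities $QT=TQ=Q$ follow from $T={\rm Id}-M^{-1}H$, the symmetry of $H$, and $H\mathcal N=0$. With $d=e-Te$, we have $Md=He$. Hence, on the complexification of $L^2$,

$$\langle e,He\rangle-\langle Te,HTe\rangle=\langle d,(M+M^*-H)d\rangle=\langle d,Wd\rangle.$$

Suppose that $(T-Q)e=ze$ with $|z|\ge1$. Applying $Q$ gives $Qe=0$, so $Te=ze$. The identity above becomes

$$(1-|z|^2)\langle e,He\rangle=|1-z|^2\langle e,We\rangle.$$

If $e\ne0$, this forces $z=1$. Then $e\in\mathcal N$ and $e=Qe=0$, a contradiction. The compact operator $T-Q$ therefore has spectral radius less than one on $L^2$. It also maps $L^1$ boundedly into the bounded functions, which gives the bound in $\|\cdot\|$. □

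**Lemma A.2.** *Fix $B_0$ and $C_0$. There are a constant $C$ and events with probability tending to one on which the following holds simultaneously for all $\varphi=f+\nu$ with $\nu\in\mathcal N$ and $|\nu'|\le B_0$, and all $g^0$ with $\|g^0-\varphi\|\le C_0\Delta$.*

*Let $g^1,g^2,g^3$ result from three cycles, corrected or not, started at $g^0$. Then, $\|g^i-\varphi\|\le C\Delta$. The output $g^+$ of the third cycle, before any correction, satisfies*

$$M(g^+-\varphi)+L^*(g^2-\varphi)=\xi+h^2b_n(\nu)+r,\qquad\|r\|\le C\delta.\tag{A.7}$$

**Proof:** Consider one update of component $j$, with input $\varphi+e$ and $\|e\|\le C\Delta$. Denote its output by $\varphi_j+e_j^+$. Write $\theta=\varphi_j(u)+\vartheta$ and

$$s(X)=V_j^\top\{\vartheta+\varphi_j(u)-\varphi_j(Z_j)\},\qquad\bar e(X)=\sum_{\ell\ne j}V_\ell^\top e_\ell(Z_\ell).$$

The residuals in (2.1) are $\varepsilon-s-\bar e$. The subgradients of the criterion are the vectors $-nS$, where

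$$S=n^{-1}\sum_iK_{h_j}(Z_j^i-u)V_j^i(\alpha-\chi^i),\qquad1\{\varepsilon^i<(s+\bar e)(X^i)\}\le\chi^i\le1\{\varepsilon^i\le(s+\bar e)(X^i)\}.$$

Let $\bar S$ be the expectation of $S$ with $u,\vartheta,\nu$ and $e$ held fixed, and put $\mathcal R=S-\xi_j(u)-\bar S$. Lemma A.3 bounds $\mathcal R$.

We first expand $\bar S$. Because $p_{j\ell}$ is bounded,

$$E[K_{h_j}(Z_j-u)|\bar e|]\le C\Delta,\qquad E[K_{h_j}(Z_j-u)\bar e^2]\le C\Delta^2/h.$$

A first-order expansion of the conditional distribution function gives, for all $u\in I$ and $|\vartheta|\le h\log n$,

$$\bar S=-\Big(\int_IK_{h_j}(v-u)\,dv\Big)W_j(u)\{\vartheta-\lambda_j(u)\}+O(\Delta).\tag{A.8}$$

The integral is at least $1/2$.

Now, let $u$ be at distance at least $h_j$ from the end points, and let $|\vartheta|\le\Delta\log n$. We use

$$P(\varepsilon<t|X)=\alpha+q_0t+\tfrac12q_1t^2+O(|t|^3).$$

On the support of the kernel, $s^2=\{V_j^\top\varphi_j'(u)\}^2(Z_j-u)^2+O(h\Delta\log n)$. Taylor expansion in $Z_j-u$ then gives

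$$\bar S=-W_j(u)\vartheta-\sum_{\ell\ne j}\int W_{j\ell}(u,z)e_\ell(z)\,dz+h^2b_{nj}(u;\nu)+O(\delta).\tag{A.9}$$

Indeed, the omitted terms are $O(h^3+h\Delta\log n+\Delta^2/h)=O(h^{3-2\gamma})$.

We use the following consequence of convexity. If $(\vartheta-\vartheta_0)^\top S<0$ for all subgradients at all points of a sphere centred at $\vartheta_0$, then every minimizer lies inside that sphere. By (A.1), (A.8) and Lemma A.3(a), every minimizer therefore satisfies $|\vartheta-\lambda_j(u)|\le C\Delta$. Interpolation of $\varphi_j+\lambda_j$ has error $O(h^2)$. For both types of update, we obtain

$$\sup_I|e_j^+-\lambda_j|\le C\Delta.\tag{A.10}$$

Applying (A.10) $3p$ times proves that $\|g^i-\varphi\|\le C\Delta$. The corrections are affine and of size $O(\Delta)$, so they do not affect this bound.

For a function or tuple $e$, let ${\rm osc}_1(e)$ be the sum, over the fine cells, of the length of the cell times the oscillation of $e$ on it. Define ${\rm osc}_2(e)$ in the same way with coarse cells. By (A.10), the set $I_b$ contributes at most $C(h\Delta+h^{2+2\gamma})\le C\delta$ to either quantity for $e_j^+$. A correction changes either quantity by $o(\delta)$. We show that each cycle improves the regularity of the iterates.

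*First cycle.* We claim that every update with $\|e\|\le C\Delta$ has ${\rm osc}_1(e_j^+)\le C\delta$. For a gridded update, (A.10) shows that $e_j^+$ has Lipschitz constant at most $C\Delta/h^2=Ch^{-\gamma}$, which suffices.

For an exact update, fix $\theta$ and the $\chi^i$, which do not depend on $u$. Then, $h_j\partial_uS$ is the score $S$ with $K$ replaced by $-K'$. This kernel has integral zero and first moment one. The expansion used for (A.8), together with (A.1) and Lemma A.3(a), gives

$$\partial_uS=W_j(u)\varphi_j'(u)+O(h^{1-\gamma})\tag{A.11}$$

for $u\notin I_b$ and $|\theta-\varphi_j(u)|\le h\log n$.

Take a window outside $I_b$ on which $\varphi_j'>h^{1/2}$. Suppose that it contains points $u<u'$ with minimizers $\theta(u)>\theta(u')$, and choose $\theta$ strictly between these values. Convexity gives $S\ge0$ at $u$ and $S\le0$ at $u'$. By (A.10), expansion (A.11) applies throughout $[u,u']$. It shows that $S$ is strictly increasing there, a contradiction. Hence, the update is monotone on the window. The case $\varphi_j'<-h^{1/2}$ is symmetric.

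On each such window, $e_j^+$ has variation $O(h)$. Together, these windows contribute $O(h^{2+2\gamma})$ to ${\rm osc}_1(e_j^+)$. On the other windows outside $I_b$, we have $|\varphi_j'|\le2h^{1/2}$. By Assumption 3.5, their total length is $O(h^{\rho/2})$, so they contribute $O(\Delta h^{\rho/2})=O(\delta)$. This proves the claim.

*Second cycle.* All inputs now satisfy ${\rm osc}_1(e)\le C\delta$. Put

$$\vartheta^*(u)=W_j(u)^{-1}\Big\{\xi_j(u)+h^2b_{nj}(u;\nu)-\sum_{\ell\ne j}\int W_{j\ell}(u,z)e_\ell(z)\,dz\Big\}.$$

At distance at least $h_j$ from the end points, $\vartheta^*$ is $O(\Delta)$ and has Lipschitz constant $O(h\log n)$. By (A.9), Lemma A.3(b) and convexity,

$$|e_j^+(u)-\vartheta^*(u)|\le C\delta\tag{A.12}$$

outside $I_b$ and a union of windows of total length $O(h^{2\gamma})$. For a gridded update, we also discard the neighbours of the exceptional windows. Elsewhere, the interpolation error is $O(h^3\log n)$. Using (A.10) on the discarded windows, we obtain

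$${\rm osc}_2(e_j^+)\le C\big(\delta+h^{2+2\gamma}\log n+\Delta h^{2\gamma}\big)\le C\delta.$$

*Third cycle.* All inputs now satisfy ${\rm osc}_2(e)\le C\delta$ as well. By Lemma A.3(c), inequality (A.12) holds everywhere outside $I_b$. This is (A.7) on $I\setminus I_b$. On $I_b$, (A.10) gives $|r|\le C\Delta$, and $h\Delta\le\delta$. □

**Lemma A.3.** *Fix $B_0$ and $C_0$. There is a constant $C$ such that, with probability tending to one, the following hold simultaneously for all $|\nu'|\le B_0$, $|\vartheta|\le h\log n$, $\|e\|\le C_0\Delta$ and all choices of the $\chi^i$.*

*(a) For all $u$, $|\mathcal R|\le C\Delta$. This also holds with $K$ replaced by $-K'$.*

*(b) If ${\rm osc}_1(e)\le C_0\delta$, then $|\mathcal R|\le C\delta$ for $u$ outside at most $h^{-1+2\gamma}$ windows. These windows depend only on $e$ and the data.*

*(c) If ${\rm osc}_2(e)\le C_0\delta$, then $|\mathcal R|\le C\delta$ for all $u$.*

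**Proof:** We cover each class of tuples by deterministic brackets $\{e:|e_\ell-a_\ell|\le\omega_\ell\text{ for all }\ell\}$ with $\|a\|_{L^1}\le C\Delta$. In (a), one bracket suffices, with $a=0$ and $\|\omega\|_{L^1}\le C\Delta$.

In (b) and (c), take $a$ and $\omega$ constant on the relevant cells. On each cell, round one value of $e$ to the lattice of mesh $1/n$, and round its oscillation upwards, adding the rounding error. This gives $\|\omega\|_{L^1}\le C\delta$. The logarithm of the number of brackets is at most $Ch^{-2-2\gamma}\log n$ in (b), and at most $Ch^{-1-2\gamma}\log n$ in (c).

The function $s$ depends on $\nu$ only through $\nu'$. Cover the parameters $(u,\vartheta,\nu')$ by a net of mesh $n^{-2}$ with at most $n^C$ points, approximating each $u$ within its own window. For a net point and a bracket, write $K_u=K_{h_j}(Z_j-u)$ and

$$\begin{aligned}
\psi_1&=K_uV_j\{1(\varepsilon<0)-1(\varepsilon<s)\},\\
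\psi_2&=K_uV_j\{1(\varepsilon<s)-1(\varepsilon<s+\bar a)\},\\
\psi_3&=|K_u|\,1\Big\{|\varepsilon-s-\bar a|\le C\sum_{\ell\ne j}\omega_\ell(Z_\ell)+n^{-1}\Big\}.
\end{aligned}$$

Let $E_n$ denote the sample mean. For every $e$ in the bracket and all parameters approximated by the net point,

$$|\mathcal R|\le C\sum_{i=1}^3|(E_n-E)\psi_i|+CE\psi_3+C/n.\tag{A.13}$$

All three functions are bounded by $C/h$. Boundedness of $p_{\varepsilon|X}$ and $p_{j\ell}$ gives

$$E|\psi_1|\le Ch\log n,\qquad E|\psi_2|\le C\Delta,\qquad E\psi_3\le C(\|\omega\|_{L^1}+n^{-1}).$$

By Bernstein's inequality, $|(E_n-E)\psi_1|>\delta$ has probability at most $C\exp(-ch^{-1+2\gamma}/\log n)$. Since $\psi_1$ does not depend on the bracket, a union bound over the net controls this term.

Fix a bracket. Call a window *bad* if, at a net point with $u$ in that window, $\psi_3$ or a coordinate of $\psi_2$ has a sample mean that differs from its expectation by more than $\delta$. Suppose that $N$ windows are bad. Select one offending function from each, and add these with suitable signs. The sum $\psi$ satisfies $(E_n-E)\psi>N\delta$.

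Each value of $Z_j$ is within $h_j$ of a bounded number of windows. Therefore, every such sum satisfies $|\psi|\le C/h$ and $E\psi^2\le CN\Delta/h$. For a fixed selection, Bernstein's inequality bounds the probability of this deviation by

$$\exp(-cNnh\delta^2/\Delta)=\exp(-cNh^{-2+3\gamma}).$$

There are at most $n^{CN}$ selections for each bracket.

For (a) and (c), take $N=1$. The union bound tends to zero because $2-3\gamma>1+2\gamma$. For (b), take $N=\lceil h^{-1+2\gamma}\rceil$. The union bound tends to zero because $3-5\gamma>2+2\gamma$. All assertions now follow from (A.13). We have used only that the kernel is Lipschitz continuous with compact support, so the argument also applies to $-K'$. □

**Proof of Proposition 4.1:** Assumptions 3.1–3.3 and 3.5 hold. Here, $q_0$ is constant and $q_1=-z_\alpha q_0$. Moreover,

$$W_j=q_0/3,\qquad W_{12}(u,z)=q_0uz,\qquad U_j[v]=q_1v^2/4.$$

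For $\eta=(u,-u)$, we have $\langle\eta,M\eta\rangle=q_0/9$. Thus, (3.3) reads

$$\dot A=c_1^2\,\Omega(f_1'+A)-c_2^2\,\Omega(f_2'-A),$$

where

$$\Omega(\phi)=\frac{3\mu_2}2\int_0^1u\phi'(u)\,du+\frac{9\mu_2z_\alpha}8\int_0^1u\phi(u)^2\,du-3\kappa\phi(1).$$

Since $\int uf_j'=0$, this simplifies to

$$\dot A=\frac{9\mu_2z_\alpha}{16}(c_1^2-c_2^2)A^2-3\kappa(c_1^2+c_2^2)A+c_1^2\,\Omega(Rf_2')-c_2^2\,\Omega(f_2').\tag{A.14}$$

The constant term tends to $+\infty$ as $R\to\infty$.

In (3.4), the integral terms and $MF$ are affine in $u$, so normalization removes them. It follows that

$$\beta_1(u;\nu)=\mu_2c_1^2\,\Pi\Big\{\tfrac12f_1''+\tfrac38z_\alpha(f_1'+A)^2\Big\}(u)=\beta_1(u;0)+\tfrac34\mu_2c_1^2z_\alpha A\,(\Pi f_1')(u).$$

The polynomial $\Pi f_1'$ is not identically zero, because $f_1$ has degree at least three. Exclude its zeros.

If $c_1=c_2$ and $R$ is large, then (A.14) is affine with a non-zero, globally stable equilibrium. Theorems 3.1 and 3.2 give (a).

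If $c_1>c_2$ and $R$ is large, the right-hand side of (A.14) is at least $c(1+A^2)$. Hence, $A(t)\to\infty$ at a finite time $t_\infty$, and $|\beta_1(u;\nu(t))|\to\infty$. Apply Theorem 3.1 along a sequence of times increasing to $t_\infty$. A diagonal argument gives (b). □

**Proof of Theorem 4.1:** By Lemma A.1 and comparison of coefficients, $\mathcal N$ consists of the tuples that add

$$(A_au+B_a,\ -B_a,\ -A_au)$$

to the three coefficient functions in the $a$th term of (4.2). Let $\eta^a$ and $\zeta^a$ be the basis vectors that correspond to $A_a$ and $B_a$. We choose $q_0$ to control the left-hand side of (3.2), and then $q_1$ to control the right-hand side.

*Choice of $q_0$.* Let $q_0=1+\sum_{a,c}t_{ac}x_av_ax_c$ with small $t_{ac}$. We use

$$\langle\eta,M\nu\rangle=\sum_{\ell\le j}E[q_0\,V_j\eta_j(Z_j)\,V_\ell\nu_\ell(Z_\ell)].$$

By parity, $\langle\eta^a,M\eta^c\rangle=1(a=c)/9$ and $\langle\zeta^a,M\zeta^c\rangle=1(a=c)/3$. The monomials $x_av_ax_c$ are orthogonal. With the chosen order of the components, this gives

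$$(G_1)_{ac}:=\langle\eta^a,M\zeta^c\rangle=\{1(c\le a)-1(c>a)\}\,t_{ac}\,E(x_av_ax_c)^2.$$

Thus, $G_1$ can be any sufficiently small $s\times s$ matrix. The matrix $G_2=(\langle\zeta^a,M\eta^c\rangle)$ is a linear function of $G_1$.

*Choice of $q_1$.* Both $\langle\eta^a,b(\nu)\rangle$ and $\langle\zeta^a,b(\nu)\rangle$ are polynomials of degree at most two in $A_a$ alone. Omitting the index $a$, the parts that involve $q_1$ are $-\mu_2/2$ times

$$E\big[q_1\{A^2(x^3v-xv^3)+A(4x^3v^2+2x^2v^3)+3x^3v^3\}\big]$$

and

$$E\big[q_1\{A^2x^3+4Ax^3v+x^3(4v^2-z^2)\}\big],$$

respectively. The six polynomials in $(x,v,z)$ that multiply the powers of $A$ are linearly independent. Indeed, each of $xv^3$, $x^2v^3$, $x^3v^3$ and $x^3z^2$ occurs in just one of them, and the remaining two are $x^3$ and $4x^3v$. Different values of $a$ involve different monomials, so all $6s$ polynomials are independent.

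We can therefore choose $q_1$ in their span so that $\langle\eta^a,b(\nu)\rangle$ and $\langle\zeta^a,b(\nu)\rangle$ are any prescribed polynomials of degree at most two in $A_a$. We then add $\sum_ax_a^3P_4(v_a)$ to $q_1$, where $P_4$ is the fourth Legendre polynomial. This changes none of the displayed expectations.

Any such pair $(q_0,q_1)$ is realized by the conditional distribution function

$$P(\varepsilon\le e|X)=\Phi\Big(z_\alpha+\omega_0(X)\int_0^e\exp\{\omega_1(X)\sin t\}\,dt\Big),$$

where $\omega_0=q_0/\Phi'(z_\alpha)$ and $\omega_1=q_1/q_0+z_\alpha\omega_0$. Its density is positive and smooth, and Assumptions 3.1–3.5 hold with $\rho=1$.

*Embedding of $\Psi$.* The squares $(y_i+y_l)^2$, $i\le l$, span the quadratic forms. We can therefore write

$$\Psi(y)=\Xi\,\pi(\Lambda y),\qquad\pi(A)=(\pi_1(A_1),\dots,\pi_s(A_s))^\top.$$

Here, $\Xi$ is $D\times s$, $\Lambda$ is $s\times D$, and each $\pi_a(t)$ is $1$, $t$ or $t^2$. We arrange that the first $D$ rows of $\Lambda$ form the identity and that $\pi_a(t)=t$ for $a\le D$. Let $\Lambda^-$ select the first $D$ coordinates. Then, $\Lambda^-\Lambda={\rm Id}$ and $\Lambda^-\pi(A)=\Lambda^-A$.

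Put $J={\rm Id}-27G_1G_2$. For large $R_0$, the contraction principle gives a solution $G_1=O(R_0^{-1})$ of

$$G_1=R_0^{-1}(J\Lambda\Xi+\Lambda\Lambda^-).$$

This fixes $q_0$. Choose $q_1$ so that (3.3) becomes

$$\dot A/9+G_1\dot B=-A/9,\qquad G_2\dot A+\dot B/3=-R_0\pi(A)/27.$$

Eliminating $\dot B$ gives

$$J\dot A=-A+R_0G_1\pi(A)=-(A-\Lambda\Lambda^-A)+J\Lambda\Xi\pi(A).$$

In the coordinates $y=\Lambda^-A$ and $d=A-\Lambda y\in\ker\Lambda^-$, this reads

$$\dot y=\Xi\pi(\Lambda y+d)-\Lambda^-J^{-1}d,\qquad\dot d=-({\rm Id}-\Lambda\Lambda^-)J^{-1}d.\tag{A.15}$$

Starting from zero, we have $d\equiv0$ and $\dot y=\Psi(y)$. The vector $B$ is then obtained by integration. Since $f_*$ is even, part (a) follows from (3.5).

*Failure of convergence.* As $R_0\to\infty$, the operator in the second equation of (A.15) tends to $-{\rm Id}$ on $\ker\Lambda^-$. Take $R_0$ large enough that it is stable. The linearization of (A.15) along the periodic orbit is block triangular. The orbit is therefore hyperbolic and attracting for the whole slope equation, and Theorem 3.2 applies.

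Choose $a\le D$ such that $A_a=y_a$ takes two different values on the orbit. The function $W_a(u)$ is affine, and each $W_{a\ell}(u,z)$ has degree at most two in $u$. By (3.1) and (3.4),

$$W_a(u)\beta_a(u;\nu)+\tfrac12\mu_2\,U_a(u)[1]\,(2u+A_a)^2$$

is a polynomial in $u$ of degree at most two. Because of the Legendre term, $U_a(u)[1]$ has degree exactly four. The difference of $W_a\beta_a$ between the two points of the orbit thus has degree exactly five. Let $u$ not be one of its zeros.

Apply Theorem 3.2 with $t^*$ equal to the period. The slopes $\sigma^{[k]}$ return infinitely often to within $o_p(1)$ of each of the two points. In (3.6), the stochastic term does not depend on $k$, and the remainder is uniformly $o_p(1)$. Hence, with probability tending to one,

$$\limsup_{k\to\infty}\hat f_a^{[k]}(u)-\liminf_{k\to\infty}\hat f_a^{[k]}(u)\ge cn^{-2/5}.$$

This proves (b). □
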